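# Finite-time model predictive control of locally controllable analytic systems: A universal stage cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a continuous stage cost, chosen without knowledge of the dynamics, makes model predictive control (MPC) reach its target exactly. We consider discrete-time systems with $n$ states whose dynamics and input set are subanalytic near a target interior to the state constraints. We assume that nearby states can be steered to the target in $m$ steps with small inputs, and we place no condition on the linearization. To any nonnegative Hölder stage cost vanishing at the target, we add a term that behaves like $1/\ln\ln(1/s)$ in the distance $s$ of the state-input pair from the equilibrium. Let $L=n\lfloor m(1+\ln m)\rfloor$. We prove that, from a neighborhood of the target, MPC with horizon at least $L+m$ arrives within $L$ steps, with or without terminal conditions. Under small disturbances, the state is thereafter bounded in terms of the last $L$ disturbances alone. For this class of systems, local controllability with small inputs therefore implies robust deadbeat stabilizability by time-invariant feedback. Under the same assumptions and a strictly safe target, all iterations of distributionally robust iterative MPC have uniformly bounded length. Examples show that a settling time linear in $n$ is unavoidable for robust time-invariant feedback, that the result is false for $C^\infty$ systems, and that no power of $s$ or of $1/\ln(1/s)$ can replace the double logarithm.

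## I. Introduction

Many control tasks are over only when the system has arrived at its target. This is so in iterative model predictive control (MPC), where each completed run is stored and serves as a terminal constraint in later runs [2]. The stability theory of MPC does not deliver arrival. The controller replans at every step, and it may always find it cheaper to arrive one step later.

Zolanvari and Cherukuri [1] meet this difficulty in their distributionally robust iterative scheme, which is defined only if every run is finite. They prove finiteness when all states near the target can be sent to it in a single step and the stage cost satisfies a matching growth condition. Already the double integrator lies outside this class. We ask whether local controllability in several steps is enough, and whether one stage cost can serve for all such systems. For analytic systems and an explicit horizon, both answers are positive.

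### Literature review

Finite-time convergence of MPC to a target *set* is studied in [3], [4]. Exact arrival at a point is obtained in [1, Section VI] under one-step reachability. It is obtained in [5] for linear and feedback linearizable systems, by removing the stage cost and matching the horizon to the state dimension. In continuous time, arrival can be induced by nonsmooth tracking terms [6] or by a penalty on the duration of the process [7].

When the linearization is not stabilizable, quadratic costs can fail to give even asymptotic stability [8]. Costs built from a homogeneous approximation of the system restore it [9], [10]. These designs depend on the system and their conclusions are asymptotic. They rest on bounding the optimal value by a multiple of the stage cost [11], an idea that we use as well.

Outside MPC, the closest result is due to Hanba [12]: controllability to the origin in $m$ steps yields a state feedback that settles in $m$ steps. Such a feedback may be discontinuous, and discontinuous laws can lose convergence under arbitrarily small disturbances [13]. Kellett and Teel [14] obtain robust feedback from controllability, with asymptotic convergence. Estimates that involve only finitely many past disturbances are derived in [15] for linear systems under sampled-data laws. We know of no earlier result that derives robustness and finite settling time together, for a time-invariant feedback, from controllability of a general analytic system.

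Our main tool is the preparation theorem for subanalytic functions [17], [18]. Lemma IV.3 below is a version of the valuation inequality of Wilkie [19], and we claim no novelty for it. The new step is to tie the behavior of optimal trajectories to that inequality.

### Setup and contributions

Section III introduces a family of MPC problems that includes sampled safe sets, terminal constraints, problems without terminal conditions, and the infinite horizon. Our main result assumes that the target is interior to the state constraints, that the system is subanalytic near it, and that nearby states can be steered to it in $m$ steps with small inputs. Section IV constructs the stage cost and the tools for its analysis.

*First*, we show in Section V that all these MPC problems with horizon at least $L+m$, where

$$L:=n\lfloor m(1+\ln m)\rfloor, \tag{1}$$

define the same control law near the target. This law settles in $L$ steps, has a continuous value function, and is robust to small disturbances (Theorem V.2). *Second*, we deduce a characterization of the subanalytic systems that admit a robust deadbeat feedback with small inputs (Corollary V.3). *Third*, we prove in Section VI that, with this cost and horizon and a strictly safe target, all iterations of the scheme in [1] end within a common time bound, whatever the data and the ambiguity sets. *Fourth*, Section VII shows that the main features of the theorem are necessary:

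- Costs that vanish like a power of $s$ or of $1/\ln(1/s)$ fail on scalar polynomial systems.
- There are polynomial systems with $m=3$ on which every robust time-invariant feedback needs at least $n$ steps. Our upper bound for them is $6n$.
- There is a $C^\infty$ system with $m=3$ on which no robust time-invariant feedback brings all nearby states to the target in finite time.

## II. Preliminaries

*1) Notation.* We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of a vector, and $\overline B_R$ for the closed Euclidean ball of radius $R$ about the origin. For a sequence $d=(d_t)$ we let $|d|:=\sup_t\|d_t\|$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero.

*2) Definable sets and functions.* We call a set *definable* if it is globally subanalytic, that is, if it belongs to the o-minimal structure $\mathbb R_{\rm an}$. A function is definable if its graph is. We use the following facts from [16].

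- Semialgebraic sets are definable, and so is the restriction of a real analytic function to a closed ball inside its domain.
- Any set described by a first-order formula in definable sets is definable. In particular, infima and suprema over definable families are definable functions of the parameters.
- If a definable function of one variable satisfies $h(s)\to0$ as $s\downarrow0$, then $|h(s)|\le s^\alpha$ for some $\alpha>0$ and all small $s>0$.

We also need the following theorem, see [17] and [18, Theorem 2.1].

**Proposition II.1** *(Preparation theorem):* Let $h_1,\dots,h_I:\mathbb R^k\times\mathbb R\to\mathbb R$ be definable. Then $\mathbb R^{k+1}$ has a finite cover by definable sets with the following property. For each set $S$ of the cover there are definable functions $c,a_1,\dots,a_I:\mathbb R^k\to\mathbb R$ and rational numbers $q_1,\dots,q_I$ such that, for all $(v,y)\in S$ and all $i$, we have $y\ne c(v)$ and

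$$\tfrac12|a_i(v)|\,|y-c(v)|^{q_i}\le|h_i(v,y)|\le2|a_i(v)|\,|y-c(v)|^{q_i}.$$

## III. Problem Statement

We study the system

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U, \tag{2}$$

where $f:\mathbb R^n\times\mathbb R^{n_u}\to\mathbb R^n$ is continuous and $\mathcal X,\mathcal U$ are compact. The target is the origin. We assume $f(0,0)=0$, $0\in\operatorname{int}\mathcal X$, and $0\in\mathcal U$. The input constraints may be active at the target.

Write $z=(x,u)$, fix $R\in(0,1/4]$ with $\overline B_R\subseteq\mathcal X$, and set

$$Z:=\{z=(x,u)\mid u\in\mathcal U,\ \|z\|\le R\}.$$

A *local trajectory of length $t$* is a sequence $z_0,\dots,z_{t-1}$ in $Z$ that obeys (2). Its *endpoint* is $x_t=f(z_{t-1})$.

Given a stage cost $r$, consider the problem

$$\mathcal J(x):=\begin{cases}\inf&\displaystyle\sum_{k=0}^{K-1}r(z_k)+Q(x_K)\\ \text{s.t.}&x_0=x,\\ &x_{k+1}=f(z_k),\quad z_k\in\mathcal C\times\mathcal U,\quad 0\le k<K.\end{cases} \tag{3}$$

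We call $(K,\mathcal C,Q)$ a *configuration* if $\overline B_R\subseteq\mathcal C\subseteq\mathcal X$ and $Q:\mathbb R^n\to[0,\infty]$ satisfies $Q(0)=0$. Infinite values of $Q$ encode terminal constraints. We also allow $K=\infty$, in which case $Q$ is omitted. Minimizers of (3) are called *optimal plans*. The set of their first inputs is denoted by $\kappa(x)$, and MPC applies any $u_t\in\kappa(x_t)$.

**Assumption III.1** *(Subanalytic system):* The set $Z$ and the restriction of $f$ to $Z$ are definable. •

For small $R$ this holds if $\mathcal U$ is semialgebraic and $f$ is analytic near the origin. It also holds for continuous semialgebraic $f$, such as piecewise affine dynamics.

**Assumption III.2** *(Local controllability with small inputs):* There is an integer $m\ge1$ with the following property. For every $\epsilon>0$, each state close enough to the origin starts a local trajectory of length $m$ with $x_m=0$ and $\|z_k\|\le\epsilon$ for all $k<m$. •

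This is the controllability hypothesis of [1, Proposition V.4], where it serves to prove continuity of $\mathcal J$ at the target.

Our aim is to find a continuous $r$ for which MPC arrives in finite time and tolerates disturbances. We call a feedback $\pi:\mathbb R^n\to\mathcal U$ *robust* if there are $\bar d>0$ and $\gamma\in\mathcal K$ such that all solutions of $x_{t+1}=f(x_t,\pi(x_t))+d_t$ with $\|x_0\|\le\bar d$ and $|d|\le\bar d$ satisfy

$$\sup_t\|x_t\|\le\gamma(\|x_0\|+|d|),\qquad\limsup_{t\to\infty}\|x_t\|\le\gamma(|d|). \tag{4}$$

Every locally input-to-state stabilizing feedback is robust in this sense. No continuity of $\pi$ is required. We say that $\pi$ *settles in $T$ steps* if all undisturbed solutions from some neighborhood of the origin vanish from time $T$ on.

## IV. A Universal Stage Cost

This section defines the stage cost and prepares the three estimates on which the convergence proof rests.

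### A. Slow gauges

A *gauge* is a concave function $\phi\in\mathcal K$. For $s>0$ and $h\ge0$, concavity gives

$$\phi(s+h)\le(1+h/s)\,\phi(s),\qquad\phi(s+h)\le\phi(s)+\phi(h). \tag{5}$$

We call a gauge *slow* if $\phi(s^2)/\phi(s)\to1$ as $s\downarrow0$. The basic example is

$$\phi_*(s)=\frac1{\ln\ln(1/s)},\qquad0<s\le e^{-3},$$

with $\phi_*(0)=0$, continued along its tangent for $s>e^{-3}$. It is concave because, with $\ell=\ln(1/s)$, its derivative $e^\ell/(\ell\ln^2\ell)$ increases in $\ell\ge3$. Every positive multiple of $\phi_*$ is a slow gauge too.

**Lemma IV.1** *(Slow gauges ignore powers):* Let $\phi$ be a slow gauge and $b>0$. Then $\phi(s^b)/\phi(s)\to1$ and $s^b/\phi(s)\to0$ as $s\downarrow0$.

*Proof.* Iterating the definition gives the first limit when $b$ is an integer power of two. Monotonicity extends it to all $b$. By concavity, $\phi(s^{b/2})\ge\phi(1)s^{b/2}$ for $s\le1$. Together with the first limit, this gives the second. ∎

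We will use the following consequence twice. For positive sequences $s,s'\to0$,

$$\frac{\ln s'}{\ln s}\ \text{is bounded}\quad\Longrightarrow\quad\liminf\frac{\phi(s')}{\phi(s)}\ge1. \tag{6}$$

**Assumption IV.1** *(Stage cost):* The stage cost is

$$r(z)=r_0(z)+\phi(\|z\|), \tag{7}$$

where $\phi$ is a slow gauge and $r_0:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$ is continuous, vanishes at the origin, and is Hölder continuous on $Z$. •

Here $r_0$ is the performance measure of the designer, for instance a quadratic form. The gauge does not depend on $f$, $m$, or $r_0$, and its weight can be arbitrarily small.

**Lemma IV.2** *(Cost of steering to the target):* Let Assumptions III.1, III.2, and IV.1 hold. Every small $x$ starts a local trajectory of length $m$ with endpoint zero and cost at most $(m+o(1))\phi(\|x\|)$, where $o(1)\to0$ as $x\to0$.

*Proof.* For small $x$, let $h(x)$ be the least value of $\max_k\|z_k\|$ over the local trajectories of length $m$ from $x$ to zero. The minimum is attained by compactness. The function $s\mapsto\sup_{\|x\|\le s}h(x)$ is definable, and it tends to zero by Assumption III.2. Hence $h(x)\le\|x\|^\alpha$ near the origin for some $\alpha>0$. If $b$ is a Hölder exponent of $r_0$, the minimizing trajectory costs at most $m\phi(\|x\|^\alpha)+O(\|x\|^{\alpha b})$. Now apply Lemma IV.1. ∎

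### B. Scales determined by the initial state

Lemma IV.2 will force the remaining cost of an optimal trajectory to decay geometrically. Since $\phi$ ignores powers, a trajectory that does not arrive can achieve this only through repeated near misses. By this we mean steps after which the state is smaller than every power of the earlier states.

Such near misses can be optimal. We will show, however, that each of them must be accounted for by a small quantity already present in the initial state. The next lemma says that a point of $\mathbb R^n$ carries at most $n$ well-separated small quantities.

**Lemma IV.3** *(At most $n$ scales):* Let $\theta_0,\dots,\theta_n:\mathbb R^n\to\mathbb R_{\ge0}$ be definable. There is no sequence $x^\nu\in[-1,1]^n$ such that $0<\theta_i(x^\nu)\to0$ for all $i$ and

$$\frac{\ln\theta_{i+1}(x^\nu)}{\ln\theta_i(x^\nu)}\to\infty,\qquad i=0,\dots,n-1.$$

*Proof.* Suppose that such a sequence exists. Apply Lemma A.1 of the Appendix with $k=0$ and $l=n$, and pass to a subsequence that lies in one set of the cover. The coefficients $a_i$ are then positive constants, and

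$$\ln\theta_i(x^\nu)=\sum_{j=1}^nq_{ij}\ln e_j(x^\nu)+O(1),\qquad i=0,\dots,n.$$

The matrix $(q_{ij})$ has $n+1$ rows and $n$ columns, so it has a left null vector $p\ne0$. Thus $\sum_ip_i\ln\theta_i(x^\nu)=O(1)$. Let $i^*$ be the largest index with $p_{i^*}\ne0$. Dividing by $\ln\theta_{i^*}(x^\nu)$ and passing to the limit gives $p_{i^*}=0$, a contradiction. ∎

This lemma cannot be applied directly to the states of an optimal trajectory. The gauge is not definable, so those states need not be definable functions of $x_0$. The next result removes this obstacle. After a small change of any trajectory, its miss distance is close to one of finitely many definable functions of $x_0$.

**Lemma IV.4** *(Anchoring a miss distance to the initial state):* Let Assumption III.1 hold and let $t\ge1$. There are a constant $C_t\ge1$ and a finite family $\Theta_t$ of definable functions $\mathbb R^n\to\mathbb R_{\ge0}$ with the following property. For every local trajectory $z_0,\dots,z_{t-1}$ and every $\eta\in(0,1/4]$, there are $\theta\in\Theta_t$ and a local trajectory $z'_0,\dots,z'_{t-1}$ with $x'_0=x_0$ such that

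$$\max_{k<t}\|z'_k-z_k\|_\infty\le3\eta,\qquad\|x'_t\|\le\|x_t\|, \tag{8}$$

$$\eta^{C_t}\theta(x_0)\le\|x'_t\|\le\eta^{-C_t}\theta(x_0). \tag{9}$$

*Proof.* Identify a local trajectory of length $t$ with a vector $\mathsf z\in\mathbb R^{l-1}$, where $l=t(n+n_u)+1$. For $y=(p,\varrho)\in\mathbb R^{l-1}\times\mathbb R$, define

$$G(x,y):=\min\{\|x'_t\|\mid\mathsf z'\text{ is a local trajectory from }x,\ \|\mathsf z'-p\|_\infty\le\varrho\},$$

and put $G(x,y)=0$ if there is no such trajectory. The feasible set is compact and $G$ is definable. Apply Lemma A.1 to $G$ with $v=x$. Let $P$ be the number of sets in the cover, and let $\Theta_t$ consist of their coefficient functions.

Given $\mathsf z$ and $\eta$, consider the cube

$$Y:=(\mathsf z+[0,\eta]^{l-1})\times[\eta,2\eta]\subseteq[-1,1]^l.$$

For every $y\in Y$, the trajectory $\mathsf z$ is feasible in the definition of $G(x_0,y)$. Hence every minimizer $\mathsf z'$ satisfies (8).

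It remains to choose $y\in Y$, which we do one coordinate at a time. Once $y_1,\dots,y_{j-1}$ are fixed, the $P$ sets of the cover supply $P$ numbers $c_j(x_0,y_1,\dots,y_{j-1})$. The coordinate $y_j$ ranges over an interval of length $\eta$, so it can be placed at distance at least $\eta/(4P)$ from all of them.

The resulting point $(x_0,y)$ belongs to some set of the cover. For that set, all factors in (A.1) satisfy $\eta/(4P)\le e_j\le3$. Since $\eta\le1/4$ and only finitely many exponents occur, (A.1) yields (9) with a constant $C_t$ that does not depend on $\mathsf z$ or $\eta$. ∎

## V. Finite-Time Convergence of MPC

We begin with a single auxiliary problem that has no terminal condition. With $L$ as in (1) and $N:=L+m$, let

$$W(x):=\min\Big\{\sum_{k=0}^{N-1}r(z_k)\ \Big|\ z_0,\dots,z_{N-1}\text{ is a local trajectory from }x\Big\}, \tag{10}$$

with $W(x)=\infty$ if there is no such trajectory. We have $W(x)\ge\phi(\|x\|)$. By Assumption III.2, $W(x)\to0$ as $x\to0$.

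**Proposition V.1** *(Optimal trajectories terminate):* Let Assumptions III.1, III.2, and IV.1 hold. For all $x$ in some neighborhood of the origin, every minimizer of (10) satisfies $z_k=0$ for $L\le k<N$.

*Proof.* A minimizer that reaches the origin stays there with zero input, because this is the only continuation of zero cost. So, if the claim is false, there is a sequence of minimizers with $x_0\to0$ whose states $x_0,\dots,x_L$ are all nonzero. We suppress the index of this sequence. All limits refer to it, and we pass to subsequences finitely many times.

Since $\phi(\|z_k\|)\le W(x_0)\to0$, every $z_k$ tends to zero. Put $V_t:=\sum_{k=t}^{N-1}r(z_k)$. For $t\le L$, the part of the trajectory from time $t$ on can be replaced by the trajectory of Lemma IV.2, followed by zeros. Optimality therefore gives

$$\phi(\|x_t\|)\le V_t\le(m+o(1))\,\phi(\|x_t\|),\qquad0\le t\le L. \tag{11}$$

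As $V_{t+1}\le V_t-\phi(\|x_t\|)$, it follows that

$$V_{t+1}\le\big(1-\tfrac1m+o(1)\big)V_t,\qquad0\le t<L. \tag{12}$$

Let $\ell_t:=\ln(1/\|x_t\|)$ for $t\le L$. We may assume that all ratios $\ell_t/\ell_k$ converge in $[0,\infty]$. Call $t\le L$ a *drop* if $\ell_t/\ell_k\to\infty$ for every $k<t$. In particular, $0$ is a drop.

*Step 1: drops are frequent.* We claim that if $t$ is a drop and $t+m\le L$, then one of $t+1,\dots,t+m$ is a drop.

Suppose not. Then each $k\in\{t+1,\dots,t+m\}$ satisfies $\ell_k=O(\ell_i)$ for some $i<k$. Also $\ell_i=O(\ell_t)$ for all $i\le t$, because $t$ is a drop. By induction, $\ell_k=O(\ell_t)$ for $t\le k\le t+m$. Then (6) gives

$$V_t\ge\sum_{k=t}^{t+m}\phi(\|x_k\|)\ge(m+1-o(1))\,\phi(\|x_t\|),$$

which contradicts (11).

*Step 2: each drop corresponds to a scale of $x_0$.* We claim that for every drop $t$ there is a definable function $\theta$, the same along the sequence, such that $0<\theta(x_0)\to0$ and

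$$\big(\tfrac1m-o(1)\big)V_t\le\phi(\theta(x_0))\le(1+o(1))V_t. \tag{13}$$

For $t=0$, take $\theta(x)=\|x\|$ and use (11). For $t\ge1$, put $s:=\|x_t\|$ and apply Lemma IV.4 to $z_0,\dots,z_{t-1}$ with $\eta:=s^{1/(2C_t)}$. Since $\Theta_t$ is finite, we may assume that the function $\theta$ it provides is fixed. Write $s':=\|x'_t\|\le s$.

Because $t$ is a drop, eventually $\|z_k\|\ge\|x_k\|\ge\sqrt\eta$ for all $k<t$. Let $b$ be a Hölder exponent of $r_0$. From (5) and (8) we obtain

$$r(z'_k)-r(z_k)\le O(\eta^b)+\phi(R)\frac{O(\eta)}{\sqrt\eta}=o(\phi(s)),\qquad k<t.$$

The last equality holds by Lemma IV.1, since $\eta$ is a fixed power of $s$.

Now follow $z'_0,\dots,z'_{t-1}$, steer $x'_t$ to zero by Lemma IV.2, and remain at zero. This fits in the horizon because $t+m\le N$. Comparing its cost with that of the minimizer gives

$$V_t\le o(\phi(s))+(m+o(1))\,\phi(s').$$

Since $\phi(s')\le\phi(s)\le V_t$, we conclude that eventually $s'>0$, and that

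$$\big(\tfrac1m-o(1)\big)V_t\le\phi(s')\le V_t.$$

Finally, $\eta^{C_t}=\sqrt s\ge\sqrt{s'}$, so (9) implies $(s')^{3/2}\le\theta(x_0)\le(s')^{1/2}$. Thus $0<\theta(x_0)\to0$, and $\phi(\theta(x_0))/\phi(s')\to1$ by Lemma IV.1. This proves (13).

*Step 3: there are too many scales.* Let $\Delta:=\lfloor m\ln m\rfloor+1$. Then

$$L=n(\Delta+m-1),\qquad m(1-1/m)^\Delta\le me^{-\Delta/m}<1.$$

We select drops $0=t_0<t_1<\dots<t_n\le L$ with

$$\Delta\le t_{i+1}-t_i\le\Delta+m-1.$$

Given $t_i$ with $i<n$, let $t$ be the last drop not exceeding $t_i+\Delta-1$. Then $t+m\le(i+1)(\Delta+m-1)\le L$. Step 1 provides a drop in $\{t+1,\dots,t+m\}$. It is at least $t_i+\Delta$ by the choice of $t$, and we take it as $t_{i+1}$.

Let $\theta_i$ be the function attached to $t_i$ in Step 2. By (12) and (13),

$$\limsup\frac{\phi(\theta_{i+1}(x_0))}{\phi(\theta_i(x_0))}\le m(1-1/m)^\Delta<1.$$

In view of (6), the ratio $\ln\theta_{i+1}(x_0)/\ln\theta_i(x_0)$ has no bounded subsequence. It therefore tends to infinity for each $i<n$. This contradicts Lemma IV.3. ∎

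We now pass from the auxiliary problem to the closed loop of every configuration. This is our main result.

**Theorem V.2** *(Robust finite-time convergence of MPC):* Let Assumptions III.1, III.2, and IV.1 hold. There are a compact neighborhood $\Omega$ of the origin, a number $\bar d>0$, and $\gamma\in\mathcal K$ such that the following hold for every configuration with $K\ge L+m$.

1. On $\Omega$, optimal plans exist, and $\mathcal J$ and $\kappa$ do not depend on the configuration. There $\mathcal J$ is continuous, $\kappa$ has compact graph, and $\kappa(0)=\{0\}$.
2. Every solution of (2) with $x_0\in\Omega$ and $u_t\in\kappa(x_t)$ satisfies $x_t=0$ and $u_t=0$ for all $t\ge L$.
3. Every solution of $x_{t+1}=f(x_t,u_t)+d_t$ with $x_0\in\Omega$, $u_t\in\kappa(x_t)$, and $|d|\le\bar d$ remains in $\Omega$. It satisfies $\|x_t\|\le\gamma(\|x_0\|+|d|)$ for all $t$, and

$$\|x_t\|\le\gamma\Big(\max_{t-L\le k<t}\|d_k\|\Big),\qquad t\ge L.$$

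*Proof.* Choose $\epsilon>0$ so that, on $\overline B_\epsilon$, the conclusion of Proposition V.1 holds and $W<\phi(R)$.

We first show that $W$ is continuous on $\overline B_\epsilon$. Lower semicontinuity follows from compactness of $Z$. A minimizer at $x\in\overline B_\epsilon$ has $\|z_k\|<R$ for all $k$. Its inputs therefore generate a local trajectory of nearby cost from any nearby state, which gives upper semicontinuity. Since $W(x)\ge\phi(\|x\|)$, the set

$$\Omega:=\{x\mid W(x)\le\phi(\epsilon/2)\}\subseteq\overline B_{\epsilon/2}$$

is a compact neighborhood of the origin.

For the first claim, let $x\in\Omega$. A minimizer of (10), padded with zeros, is feasible for (3) and has cost $W(x)$. Conversely, take a feasible plan of (3) with cost at most $W(x)<\phi(R)$. All its pairs lie in $Z$, so the first $N$ of them form a minimizer of (10), and the rest have zero cost. Hence $\mathcal J(x)=W(x)$, and the optimal plans are exactly the padded minimizers of (10). By continuity of $W$, limits of minimizers are minimizers, so $\kappa$ has compact graph over $\Omega$. Clearly $\kappa(0)=\{0\}$.

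For the second claim, delete the first pair of a minimizer and append a zero pair. This is possible because the minimizer ends at the origin, and it gives

$$W(f(x,u))\le W(x)-r(x,u),\qquad x\in\Omega,\ u\in\kappa(x). \tag{14}$$

Thus closed-loop solutions remain in $\Omega$, and their first $N$ pairs form a local trajectory of cost at most $W(x_0)$. These pairs are therefore a minimizer of (10), and Proposition V.1 gives $x_L=0$. Since $\kappa(0)=\{0\}$, the solution stays at the origin with zero input.

For the third claim, note that the set $\{f(x,u)\mid x\in\Omega,\ u\in\kappa(x)\}$ is compact. By (14) it lies in the open set $\{W<\phi(\epsilon/2)\}$. Hence $\Omega$ is invariant under disturbances of some size $\bar d>0$.

Consider the solutions from $\Omega$ with $\|d_k\|\le\min\{s,\bar d\}$ for $k<L$. Let $\gamma_1(s)$ be the supremum of $\|x_L\|$ over them. Let $\gamma_2(s)$ be the supremum of $\max_{t\le L}\|x_t\|$ over those that also satisfy $\|x_0\|\le s$. Both functions are bounded and nondecreasing. Since $\kappa$ has compact graph, every limit of such solutions as $s\downarrow0$ is an undisturbed solution. The first two claims then show that $\gamma_1(s)$ and $\gamma_2(s)$ tend to zero. By time invariance, any $\gamma\in\mathcal K$ that dominates both has the required properties. ∎

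The theorem also settles an existence question that makes no reference to MPC.

**Corollary V.3** *(Controllability and robust deadbeat stabilization):* Let Assumption III.1 hold. Then Assumption III.2 holds if and only if there is a robust feedback $\pi$ that settles in a finite number of steps and satisfies $\pi(x)\to0$ as $x\to0$.

*Proof.* If Assumption III.2 holds, apply Theorem V.2 with $r(z)=\phi_*(\|z\|)$. Let $\pi$ be any selection of $\kappa$ on $\Omega$, extended by zero, and reduce $\bar d$ so that $\overline B_{\bar d}\subseteq\Omega$. All required properties follow from the theorem.

Conversely, suppose that such a feedback settles in $T$ steps. By (4), undisturbed solutions from small initial states have small states, and hence small inputs. They verify Assumption III.2 with $m=T$. ∎

The difficulty in Corollary V.3 lies in time invariance. A controller with a clock and a memory could compute a steering sequence every $m$ steps and execute it. Section VII shows that a robust function of the current state cannot in general imitate such a controller.

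**Remark V.4** *(A nonholonomic example):* Consider the discretized unicycle

$$p^+=p+v(\cos\psi,\sin\psi),\qquad\psi^+=\psi+\omega,$$

with inputs in a box around zero. Its linearization is not stabilizable. Given $x=(p,\psi)$, let $a=\|x\|^{1/2}$, and use $\omega$ to make the next three headings $a$, $-a$, and $0$. Take $v_0=0$, and determine $v_1,v_2$ from $(v_1+v_2)\cos a=-p_1$ and $(v_1-v_2)\sin a=-p_2$. The state reaches zero and all inputs are $O(\|x\|^{1/2})$. So $n=m=3$, and Theorem V.2 gives local settling in $18$ steps for every $K\ge21$. •

When the linearization is controllable, a direct argument allows a power in place of the slow gauge and a much shorter horizon.

**Proposition V.5** *(Controllable linearization):* Let $f$ be $C^1$ near the origin with linearization $(A,B)$. Suppose that $0\in\operatorname{int}\mathcal U$ and $\operatorname{rank}[B,AB,\dots,A^{m-1}B]=n$. There is $a_0>0$ with the following property. Let $r(z)=r_0(z)+\rho\|z\|^a$, where $0<a<a_0$, $\rho>0$, and $r_0$ is as in Assumption IV.1 and Lipschitz on $Z$. Then the conclusions of Theorem V.2 hold for all $K\ge2m$, with $2m-1$ in place of $L$.

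*Proof.* By the implicit function theorem, there is $C\ge1$ with the following two properties near the origin.

- Every trajectory of length $m$ can be changed into one with the same initial state, endpoint zero, and $\|z'_k-z_k\|\le C\|x_m\|$.
- Every state $x$ can be steered to zero in $m$ steps with $\|z_k\|\le C\|x\|$.

Choose $a_0\in(0,1)$ with $(1+C)^{a_0}<1+1/m$. Consider a minimizer of (10) with $N=2m$ from a small initial state, so that all its pairs are small. Suppose that $x_{2m-1}\ne0$. Then all earlier states are nonzero. Let $\sigma:=\min_{k<m}\|x_k\|$.

Suppose first that $\|x_t\|\le\sigma$ for some $t\in\{m,\dots,2m-1\}$. Take the first such $t$ and put $s=\|x_t\|$, so that $\|z_k\|\ge s$ for all $k<t$. Change the preceding $m$ steps to arrive at time $t$, and then remain at zero. This adds at most $m\rho((1+C)^a-1)s^a+O(s)$ to the cost and removes at least $\rho s^a$. For small $s$, it contradicts optimality.

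Otherwise, starting from the index at which $\sigma$ is attained, at least $m+1$ states have norm at least $\sigma$. They cost at least $(m+1)\rho\sigma^a$, while steering to zero from that index costs at most $m\rho C^a\sigma^a+O(\sigma)$. This again contradicts optimality.

Hence $x_{2m-1}=0$. The proof of Theorem V.2 uses only this termination property, the inequalities $L<N\le K$, and $W(x)\to0$. It applies with $\phi(s)=\rho s^a$. ∎

For double integrators, $m=2$, so a horizon of four suffices.

## VI. Iterative Risk-Constrained MPC

We now return to the scheme of [1], which we recall briefly. The uncertainty $w$ lies in a compact set $\mathcal W$, and safety is described by a continuous function $g:\mathcal X\times\mathcal W\to\mathbb R$. Before iteration $j$, the data define a nonempty ambiguity set $\mathcal D^{j-1}$ of distributions on $\mathcal W$. With $\operatorname{CVaR}_\beta^\mu$ denoting the conditional value-at-risk under $\mu$, the admissible states are

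$$\mathcal C^{j-1}:=\Big\{x\in\mathcal X\ \Big|\ \sup_{\mu\in\mathcal D^{j-1}}\operatorname{CVaR}_\beta^\mu[g(x,w)]\le\delta\Big\}.$$

The scheme stores earlier trajectories. It discards a whole trajectory as soon as one of its stored states violates the current constraint. The function $Q^{j-1}$ equals the least recorded cost-to-go at each stored state and is infinite elsewhere. Iteration $j$ runs MPC with $(K,\mathcal C^{j-1},Q^{j-1})$, $K<\infty$, from the start state $x_S$ until the time $T_j$ at which the state is zero.

As in [1, Assumption IV.1], the scheme is initialized with a finite admissible trajectory from $x_S$ to zero on which $g(x,w)\le\delta$ for all $w\in\mathcal W$. Let $J^0$ be its cost under $r$.

**Theorem VI.1** *(All iterations have bounded length):* Let Assumptions III.1, III.2, and IV.1 hold, and suppose that $g(0,w)<\delta$ for all $w\in\mathcal W$. There is $c>0$ such that, for every finite $K\ge L+m$ and every sequence of ambiguity sets,

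$$T_j\le L+J^0/c\qquad\text{for all }j\ge1.$$

Moreover, the value functions of all iterations coincide and are continuous on a fixed neighborhood of the target.

*Proof.* Reduce $R$ so that $g\le\delta$ on $\overline B_R\times\mathcal W$. This preserves the assumptions. The conditional value-at-risk never exceeds the maximum. Hence every $\mathcal C^{j-1}$ contains both $\overline B_R$ and the initial trajectory. That trajectory is never discarded, so $Q^{j-1}(0)=0$. Each iteration therefore uses a configuration. Let $\Omega$ be given by Theorem V.2, choose $\epsilon_1>0$ with $\overline B_{\epsilon_1}\subseteq\Omega$, and set $c:=\phi(\epsilon_1)$.

Assume inductively that the iterations before $j$ are finite. Then the terminal set is finite. The set $\mathcal C^{j-1}$ is compact, since it is a sublevel set in $\mathcal X$ of a supremum of continuous functions. Thus (3) has an optimal plan whenever its value is finite. The initial trajectory, padded with zeros if necessary, shows that $\mathcal J(x_S)\le J^0$.

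We next use the shifting argument of [1], [2]. Delete the first step of an optimal plan, and append the next step of a stored trajectory that attains $Q^{j-1}(x_K)$. If $x_K=0$, append a zero step. The new plan is feasible because all stored states lie in $\mathcal C^{j-1}$. Consequently,

$$\mathcal J(x_{t+1})\le\mathcal J(x_t)-r(x_t,u_t).$$

Each step outside $\Omega$ costs at least $c$, so the state enters $\Omega$ within $J^0/c$ steps. By Theorem V.2 it reaches zero within $L$ further steps. The last assertion is the first claim of that theorem. ∎

The finite-length assumption of [1] and the continuity hypothesis of [1, Proposition V.3] are thus both satisfied, for every realization of the data. Under the hypotheses of Proposition V.5, the same proof applies with $K\ge2m$ and $2m-1$ in place of $L$.

**Remark VI.2** *(Effect on the optimal cost):* Suppose that $r_0$ is positive definite, and fix a constraint set containing $\overline B_R$. As $\rho\downarrow0$, the optimal infinite-horizon cost for $r_0+\rho\phi_*(\|\cdot\|)$ decreases to the one for $r_0$. Indeed, a trajectory of finite $r_0$-cost converges to the origin. By Assumption III.2, it can be made finite at an arbitrarily small extra $r_0$-cost. On a fixed finite trajectory, the gauge then contributes only $O(\rho)$. •

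## VII. Necessity of the Hypotheses

This section examines the form of the gauge, the dependence of $L$ on $n$, and the role of analyticity.

### A. The double logarithm

**Proposition VII.1** *(Faster gauges are not universal):* Let $\phi$ be a gauge with $\limsup_{s\downarrow0}\phi(s^2)/\phi(s)<1$, and let $r(z)=\phi(\|z\|)$. There is an odd integer $p$ such that the system

$$x^+=x^2+u^p,\qquad\mathcal X=\mathcal U=[-1,1],$$

has the following property. For all sufficiently small $x\ne0$ and every configuration with $K\ge2$, no optimal plan has $x_1=0$.

*Proof.* Choose $\lambda<1$ with $\phi(s^2)\le\lambda\phi(s)$ for all small $s$. Then choose $i\ge1$ with $\lambda+2\lambda^i<1$, and let $p=2^{i+1}+1$. Put $s=|x|^{2/p}$, so that $|x|\le s^{2^i}$.

Arriving in one step requires $u=-s$ and costs at least $\phi(s)$. The inputs $0$ and $-s^2$ arrive in two steps. By (5), they cost at most

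$$\phi(|x|)+\phi(x^2)+\phi(s^2)\le(2\lambda^i+\lambda)\phi(s)<\phi(s).$$

So arriving in one step is not optimal. ∎

These systems satisfy Assumptions III.1 and III.2 with $m=1$, yet no closed-loop solution that starts at a nonzero state and stays near the target ever reaches it. The proposition covers the gauges that equal $s^a$ or $(\ln(1/s))^{-a}$ near zero. Among gauges for which $\phi(s^2)/\phi(s)$ has a limit, the slow ones are therefore exactly those for which Theorem V.2 holds for all systems in our class.

### B. Dimension and analyticity

The remaining examples have state $x=(y,\xi)\in\mathbb R\times\mathbb R^{n-1}$, input $u\in[-1,1]$, and dynamics

$$y^+=u^2+\|\xi\|^2,\qquad\xi^+=(u^2-y)H(\xi), \tag{15}$$

where $H$ is continuous and $H(0)=0$. The inputs $u_0=0$, $u_1=\sqrt{y_1}$, and $u_2=0$ give $x_3=0$. Hence Assumption III.2 holds with $m=3$.

An input with $u^2=y$ removes $\xi$ at once. When $\xi$ is small, however, it leaves the state almost unchanged, and a robust feedback cannot use it. The mechanism is similar to the one behind the nonrobust controllers of [13].

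**Lemma VII.2** *(Robust feedback avoids the shortcut):* Let $\pi$ be a robust feedback for (15). There are $\epsilon\in(0,1)$ and a function $\tau:(0,\infty)\to(0,1]$ such that, for every $b>0$,

$$b\le y\le\epsilon\ \text{ and }\ \|\xi\|\le\tau(b)\quad\Longrightarrow\quad|\pi(y,\xi)^2-y|\ge\tau(b). \tag{16}$$

*Proof.* Take $\epsilon=\min\{\bar d,1\}/2$, with $\bar d$ from (4). Suppose that no value of $\tau(b)$ works for some $b$. Then there are states $x^\nu=(y^\nu,\xi^\nu)$ with $b\le y^\nu\le\epsilon$, $\xi^\nu\to0$, and $\pi(x^\nu)^2-y^\nu\to0$. The vectors $d^\nu:=x^\nu-f(x^\nu,\pi(x^\nu))$ tend to zero. Under the constant disturbance $d^\nu$, the state $x^\nu$ is an equilibrium of norm at least $b$. This contradicts the second inequality in (4). ∎

**Theorem VII.3** *(Limits of robust finite-time stabilization):*

1. Let $n\ge3$ and $H(\xi)=(\xi_2,\dots,\xi_{n-1},0)$. Then (15) is polynomial, and no robust feedback settles in fewer than $n$ steps.
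2. Let $n=3$ and $H(\xi)=\chi(\xi_2)\big(1,\sin(\xi_1/\xi_2)\big)$, where $\chi(s)=e^{-1/s^2}$ and $H(\xi)=0$ for $\xi_2=0$. Then (15) is $C^\infty$, and under every robust feedback there are arbitrarily small initial states whose undisturbed solutions never reach the origin.

*Proof.* Let $\pi$ be robust, and take $\epsilon$ and $\tau$ from Lemma VII.2. Fix any sufficiently small $y_0>0$. By (4), all undisturbed solutions from $(y_0,\xi)$ with $\|\xi\|\le y_0$ stay in $\overline B_\epsilon$. Along them, $0\le y_t\le\epsilon$ and $|u_t^2-y_t|\le1$. In the rest of the proof, subscripts on $\xi$ denote time.

For the first claim, set $b_0=y_0$, $c_0=1$, and $a_0=y_0/\sqrt n$. For $0\le t\le n-2$, define

$$a_{t+1}=\min\{a_t,\tau(b_t)/\sqrt n\},\qquad b_{t+1}=(c_ta_{t+1})^2,\qquad c_{t+1}=c_t\tau(b_t).$$

Start from $\xi_0=(a_1,\dots,a_{n-1})$. We claim that, for $t\le n-1$,

$$y_t\ge b_t,\qquad\xi_t=\lambda_t(a_{t+1},\dots,a_{n-1},0,\dots,0),\qquad c_t\le|\lambda_t|\le1.$$

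This holds at $t=0$. If it holds at some $t\le n-2$, then $\|\xi_t\|\le\tau(b_t)$. By (16), the number $\lambda_{t+1}=(u_t^2-y_t)\lambda_t$ satisfies $c_{t+1}\le|\lambda_{t+1}|\le1$. Also $y_{t+1}\ge\|\xi_t\|^2\ge b_{t+1}$. The claim follows by induction, and it gives $y_{n-1}>0$.

For the second claim, $H$ is smooth because $\chi$ is flat at zero, while each derivative of the sine factor grows at most like a power of the reciprocal of the second coordinate. Set $b_0=y_0$ and $c_0=\frac12\min\{y_0,\tau(b_0)\}$. Given $b_t$ and $c_t$, define the following quantities in order:

$$b_{t+1}=c_t^2,\qquad h_t\in(0,\tfrac17]\ \text{ with }\ 2\chi(h_t)\le\tau(b_{t+1}),\qquad c_{t+1}=\tau(b_t)\chi(c_th_t/2).$$

Since $1/h_t>2\pi$, the map $\vartheta\mapsto\sin(1/\vartheta)$ sends $I_t:=[h_t/2,h_t]$ onto $[-1,1]\supseteq I_{t+1}$. For each $t$, the points of $I_0$ whose first $t$ iterates lie in $I_1,\dots,I_t$ therefore form a nonempty compact set. These sets are nested. Hence there is a sequence $\vartheta_t\in I_t$ with $\vartheta_{t+1}=\sin(1/\vartheta_t)$ for all $t$.

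Start from $\xi_0=c_0(1,\vartheta_0)$. We claim that, for all $t$,

$$y_t\ge b_t,\qquad\xi_t=\lambda_t(1,\vartheta_t),\qquad|\lambda_t|\ge c_t,\qquad\|\xi_t\|\le\tau(b_t).$$

This holds at $t=0$. If it holds at $t$, then $\xi_{t+1}=\lambda_{t+1}(1,\vartheta_{t+1})$ with $\lambda_{t+1}=(u_t^2-y_t)\chi(\lambda_t\vartheta_t)$. From (16) and $c_t\le|\lambda_t|\le1$ we get

$$c_{t+1}\le|\lambda_{t+1}|\le\chi(h_t).$$

Thus $\|\xi_{t+1}\|\le2\chi(h_t)\le\tau(b_{t+1})$. Moreover, $y_{t+1}\ge c_t^2=b_{t+1}$. The claim follows by induction, so $y_t>0$ for all $t$. ∎

For $m=3$, formula (1) gives $L=6n$. The worst-case settling time of the best robust feedback, over subanalytic systems with $m=3$ and $n\ge3$ states, thus lies between $n$ and $6n$.

**Remark VII.4** *(Penalizing time is not a substitute):* Arrival can be forced by replacing $\phi(\|z\|)$ in (7) with the indicator of $x\ne0$, but robustness is then lost. Consider (15) at a small state with $y>0$ and $H(\xi)\ne0$. The target cannot be reached in one step, and reaching it in two requires $u^2=y$. The two-step plan costs $2+o(1)$. For $K\ge3$, a plan with any other first input costs at least $3$. So this controller violates (16) in both examples of Theorem VII.3, as does every minimum-time feedback. •

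## VIII. Conclusions

We showed that one continuous term in the stage cost, independent of the system, makes MPC locally deadbeat and robust. The result covers every subanalytic system that is controllable in $m$ steps with small inputs near a target interior to the state constraints, provided that the horizon is at least $L+m$. With a strictly safe target, it gives a data-independent bound on the length of all iterations of distributionally robust iterative MPC. For robust time-invariant feedback, the linear dependence of the settling time on the state dimension cannot be improved, and smoothness cannot replace analyticity.

Several questions remain open. The proof does not estimate the size of $\Omega$ or the gain $\gamma$. The main theorem says nothing about shorter horizons, and we do not know whether the factor $1+\ln m$ in (1) is needed. Finally, we assumed exact solution of the nonconvex problem (3). Since a slow gauge is extremely steep near zero, its numerical use requires separate study.

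## References

[1] A. Zolanvari and A. Cherukuri, "Iterative risk-constrained model predictive control: A data-driven distributionally robust approach," arXiv:2308.11510, 2023.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[3] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, no. 3, 1999.

[4] A. Anderson, A. H. González, A. Ferramosca, and E. Kofman, "Finite-time convergence results in robust model predictive control," *Optim. Control Appl. Methods*, vol. 39, 2018.

[5] B. Zhu, X. Yuan, L. Dai, and Z. Qiang, "Finite-time stabilization for constrained discrete-time systems by using model predictive control," *IEEE/CAA J. Autom. Sinica*, vol. 11, 2024.

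[6] M. Gugat, M. Schuster, and E. Zuazua, "The finite-time turnpike phenomenon for optimal control problems: Stabilization by non-smooth tracking terms," in *Stabilization of Distributed Parameter Systems: Design Methods and Applications*, Springer, 2021.

[7] K. Flaßkamp, S. Ober-Blöbaum, and K. Worthmann, "Symmetry and motion primitives in model predictive control," arXiv:1906.09134, 2019.

[8] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[9] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," *SIAM J. Control Optim.*, vol. 58, 2020.

[10] E. F. P. Krendelsberger, J. Krauspenhaar, L. Bold, M. Rosenfelder, P. Eberhard, H. Ebel, and K. Worthmann, "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728, 2026.

[11] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010.

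[12] S. Hanba, "Controllability to the origin implies state-feedback stabilizability for discrete-time nonlinear systems," *Automatica*, vol. 76, 2017.

[13] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, no. 10, 2004.

[14] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Syst. Control Lett.*, vol. 52, 2004.

[15] F. Mazenc and M. Malisoff, "Fixed-time input-to-state stabilization of discrete-time systems," *IEEE Control Syst. Lett.*, 2024.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, no. 2, 1996.

[17] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, vol. 47, no. 3, 1997.

[18] L. van den Dries and P. Speissegger, "O-minimal preparation theorems," in *Model Theory and Applications*, Quaderni di Matematica, vol. 11, 2002.

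[19] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, no. 4, 1996.

## Appendix

Lemmas IV.3 and IV.4 use the following iterated form of Proposition II.1.

**Lemma A.1** *(Monomial form on a cube):* Let $k,l\ge0$, and let $h_1,\dots,h_I:\mathbb R^k\times\mathbb R^l\to\mathbb R_{\ge0}$ be definable. There are $C\ge1$ and a finite cover of $\mathbb R^k\times[-1,1]^l$ with the following property. For each set $S$ of the cover there are definable functions $a_i:\mathbb R^k\to\mathbb R_{\ge0}$ and $c_j:\mathbb R^{k+j-1}\to[-2,2]$, and rational numbers $q_{ij}$, such that, for all $(v,y)\in S$,

$$e_j:=|y_j-c_j(v,y_1,\dots,y_{j-1})|>0,\qquad j=1,\dots,l,$$

and

$$C^{-1}a_i(v)\prod_{j=1}^le_j^{q_{ij}}\le h_i(v,y)\le Ca_i(v)\prod_{j=1}^le_j^{q_{ij}},\qquad i=1,\dots,I. \tag{A.1}$$

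*Proof.* We use induction on $l$. For $l=0$, take $a_i=h_i$. For $l\ge1$, apply Proposition II.1 in the variable $y_l$, and split each set of the cover according to whether its function $c$ satisfies $|c|\le2$ or $|c|>2$.

On the first part, replace $c$ by its truncation to $[-2,2]$. On the second part, $|y_l|\le1$ implies $|y_l-c|/|c|\in[1/2,3/2]$. There we may replace $a_i$ by $a_i\max\{1,|c|\}^{q_i}$, the exponent $q_i$ by zero, and $c$ by the constant $2$, at the cost of a constant factor in the bounds.

The absolute values of all coefficients obtained in this way form a finite family of definable functions of $(v,y_1,\dots,y_{l-1})$. Applying the induction hypothesis to this family and intersecting the two covers gives (A.1). ∎
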